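# A short proof of input-to-state stability under generalized switching signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article concerns a theorem of Kundu, Chatterjee and Liberzon on input-to-state stability (ISS) of switched nonlinear systems whose finitely many subsystems need not all be ISS. The theorem assumes Lyapunov-like functions with nonzero exponential rates that are comparable up to constants $\mu_{mn}$, bounds on activation times and numbers of switches that produce net decay, and a summability condition on the switching instants. We prove it by computing one derivative and one jump: once a mode-dependent constant is subtracted from each Lyapunov-like function, the input enters only at the switching instants. We require $\mu_{mn}\ge1$ and, for uniform ISS over a class of signals, that the summability condition hold uniformly over the class. The original proof uses both requirements without stating them, and we show by examples that neither can be dropped.

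## 1. Introduction

A *switched system* follows, at each time, one member of a family of systems, chosen by a *switching signal* [5]. When some members are unstable, stability can be expected only for signals that spend enough time on the stable ones. We are concerned with constraints of this kind that guarantee input-to-state stability (ISS).

Average dwell time switching was introduced in [2]. For families of ISS systems, ISS of the switched system was obtained under dwell time switching in [10] and under average dwell time switching in [9]. Unstable members with limited activation time were admitted in [7, 11]. In [4, Theorem 3.1], Kundu, Chatterjee and Liberzon allowed the bounds on activation times and numbers of switches to be nonlinear functions of the position and length of a time interval, subject to a summability condition. Their proof solves a forced differential inequality between consecutive switches, iterates, and estimates the resulting series separately over the ISS and non-ISS systems. A general comparison method for ISS appeared later in [6], but it asks for decay that is uniform in the initial time, which is not among the hypotheses of [4]. We know of no other published proof of the theorem.

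We subtract from each Lyapunov-like function the equilibrium value of its own differential inequality. The inequality then has no forcing term, whether the system is ISS or not. Our contributions are the following:

- We give a short, self-contained proof of [4, Theorem 3.1] for comparison constants $\mu_{mn}\ge1$. It gives ISS for each signal that meets the hypotheses, and uniform ISS over each class on which the summability condition holds uniformly. No forced inequality is solved, and there is no case distinction between ISS and non-ISS systems.
- We show that these two qualifications are corrections that the statement needs. As printed, it is false if some $\mu_{mn}<1$. Its uniformity claim is false for the class of all signals that meet the hypotheses one at a time.

The setting is fixed in §2 and the theorem is stated in §3. The counterexamples are in §4. In §5 we relate the result and its proof to earlier work, and §6 concludes. The proofs are collected in §7. All references to [4] are to its arXiv version.

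**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_I$ for the essential supremum of $\|v(\cdot)\|$ on an interval $I$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. A continuous function $\varrho:[0,+\infty[^2\to[0,+\infty[$ is of class $\mathcal{FK}_\infty$ if $\varrho(r,\cdot)\in\mathcal K_\infty$ for every $r$. In particular, $\varrho(r,0)=0$.

## 2. Preliminaries

The setting is that of [4]. Let $\mathcal P$ be a finite set, and let $E(\mathcal P)$ be the set of pairs $(m,n)$ for which a switch from $m$ to $n$ is permitted. Consider

$$\dot x(t)=f_{\sigma(t)}\bigl(x(t),v(t)\bigr),\qquad x(0)=x_0\in\mathbb R^d. \tag{2.1}$$

Each $f_p$, $p\in\mathcal P$, is locally Lipschitz with $f_p(0,0)=0$. The input $v$ is measurable and essentially bounded, and solutions are understood in the sense of Carathéodory. A switching signal $\sigma:[0,+\infty[\to\mathcal P$ is right-continuous, switches finitely often on bounded intervals, and makes only permitted switches.

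**Definition 2.1.** System (2.1) is *ISS* for a signal $\sigma$ if there are $\alpha,\chi\in\mathcal K_\infty$ and $\beta\in\mathcal{KL}$ with

$$\alpha(\|x(t)\|)\le\beta(\|x_0\|,t)+\chi(\|v\|_{[0,t]}) \tag{2.2}$$

for all $x_0$, $v$ and $t\ge0$. It is *uniformly ISS* over a class of signals if the same $\alpha,\beta,\chi$ serve for the whole class.

### 2.1. Properties of the family of systems

Write $\mathcal P=\mathcal P_S\sqcup\mathcal P_U$, where $\mathcal P_S$ indexes the ISS systems and $\mathcal P_U$ the others.

**Assumption 2.2.** There are $\underline\alpha,\overline\alpha,\gamma\in\mathcal K_\infty$, continuously differentiable functions $V_p$, and numbers $\lambda_p$, positive on $\mathcal P_S$ and negative on $\mathcal P_U$, such that for all $p,\xi,\eta$,

$$\underline\alpha(\|\xi\|)\le V_p(\xi)\le\overline\alpha(\|\xi\|), \tag{2.3}$$

$$\langle\nabla V_p(\xi),f_p(\xi,\eta)\rangle\le-\lambda_pV_p(\xi)+\gamma(\|\eta\|). \tag{2.4}$$

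**Assumption 2.3.** There are numbers $\mu_{mn}>0$, $(m,n)\in E(\mathcal P)$, with

$$V_n(\xi)\le\mu_{mn}V_m(\xi)\quad\text{for all }\xi. \tag{2.5}$$

### 2.2. Properties of the switching signal

Put $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the switching instants of $\sigma$. For $0\le s\le t$ we use the following quantities:

- $\mathrm T^{\mathrm S}_j(s,t)$ and $\mathrm T^{\mathrm U}_k(s,t)$ are the times that $\sigma$ spends at $j\in\mathcal P_S$ and at $k\in\mathcal P_U$ during $]s,t]$.
- $\mathrm N_{mn}(s,t)$ is the number of switches from $m$ to $n$ in $]s,t]$.
- $\mathrm N_\sigma(s,t)$ is the total number of switches in $]s,t]$.

The indices $j$, $k$ and $(m,n)$ always range over $\mathcal P_S$, $\mathcal P_U$ and $E(\mathcal P)$, respectively.

**Definition 2.4.** Fix functions $\rho^{\mathrm S}_j,\rho^{\mathrm U}_k,\rho_{mn}\in\mathcal{FK}_\infty$ and positive offsets $\overline{\mathrm T}^{\mathrm S}_j,\overline{\mathrm T}^{\mathrm U}_k,\overline{\mathrm N}_{mn}$. The class $\mathcal S_0$ consists of the signals such that, for all $0\le s\le t$ and all indices,

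$$\mathrm T^{\mathrm S}_j(s,t)\ge-\overline{\mathrm T}^{\mathrm S}_j+\rho^{\mathrm S}_j(s,t-s), \tag{2.6}$$

$$\mathrm T^{\mathrm U}_k(s,t)\le\overline{\mathrm T}^{\mathrm U}_k+\rho^{\mathrm U}_k(s,t-s), \tag{2.7}$$

$$\mathrm N_{mn}(s,t)\le\overline{\mathrm N}_{mn}+\rho_{mn}(s,t-s). \tag{2.8}$$

## 3. Main Results

**Theorem 3.1.** *Let Assumptions 2.2 and 2.3 hold with every $\mu_{mn}\ge1$. Suppose that $c_1\in\mathbb R$ and $\rho\in\mathcal{FK}_\infty$ satisfy*

$$-\sum_j|\lambda_j|\rho^{\mathrm S}_j(r,s)+\sum_k|\lambda_k|\rho^{\mathrm U}_k(r,s)+\sum_{(m,n)}(\ln\mu_{mn})\rho_{mn}(r,s)\le c_1-\rho(r,s) \tag{3.1}$$

*for all $r,s\ge0$, and put*

$$\Sigma_\sigma(t):=\sum_{i=0}^{\mathrm N_\sigma(0,t)}e^{-\rho(\tau_i,\,t-\tau_i)}. \tag{3.2}$$

*Then there are constants $c$ and $K>0$ such that, for every $\sigma\in\mathcal S_0$, every solution of (2.1) exists for all $t\ge0$ and satisfies*

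$$\underline\alpha(\|x(t)\|)\le e^{c-\rho(0,t)}\,\overline\alpha(\|x_0\|)+K\bigl(1+e^c\,\Sigma_\sigma(t)\bigr)\,\gamma(\|v\|_{[0,t]}). \tag{3.3}$$

*In particular:*

*(i) System (2.1) is ISS for each $\sigma\in\mathcal S_0$ with $\limsup_{t\to+\infty}\Sigma_\sigma(t)<+\infty$.*

*(ii) For any $c_2,t_0\ge0$, system (2.1) is uniformly ISS over the class of all $\sigma\in\mathcal S_0$ such that $\Sigma_\sigma(t)\le c_2$ for every $t\ge t_0$.*

The proof is in §7. If $\overline\mu\ge1$ is an upper bound for the $\mu_{mn}$, the constants may be taken to be

$$c:=c_1+\sum_j|\lambda_j|\overline{\mathrm T}^{\mathrm S}_j+\sum_k|\lambda_k|\overline{\mathrm T}^{\mathrm U}_k+\sum_{(m,n)}|\ln\mu_{mn}|\,\overline{\mathrm N}_{mn},\qquad K:=\frac{1+\overline\mu}{\min_p|\lambda_p|}. \tag{3.4}$$

**Remark 3.2.** The statement in [4] allows any $\mu_{mn}>0$. Its proof, however, multiplies (2.8) by $\ln\mu_{mn}$ and keeps the direction of the inequality, which requires $\mu_{mn}\ge1$. Example 4.1 shows that the statement fails without this requirement.

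A constant $\mu_{mn}<1$ can always be replaced by $1$ before (3.1) is checked. It can also be kept if the signals obey, in addition, the lower bound $\mathrm N_{mn}(s,t)\ge-\overline{\mathrm N}_{mn}+\rho_{mn}(s,t-s)$. Our proof then applies unchanged, since it uses $\mu_{mn}\ge1$ only to obtain (7.1). Lower bounds on the number of such switches are also imposed in [3].

**Remark 3.3.** The summability condition is written in [4] as

$$\lim_{t\to+\infty}\Sigma_\sigma(t)\le c_2, \tag{3.5}$$

with no quantifier on $\sigma$. For $\mu_{mn}\ge1$, its readings are settled as follows.

- If (3.5) holds for a given signal, then (i) gives ISS for that signal.
- If the limit is attained uniformly over a class, or if $\sup_t\Sigma_\sigma(t)$ is bounded over a class, then (ii) gives uniform ISS. The latter is what the proof in [4] uses: it defines the gain through this supremum and treats the gain as independent of $\sigma$.
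- If the class consists of all $\sigma\in\mathcal S_0$ that satisfy (3.5) individually, as in the wording of [4, Remark 3.4], then uniform ISS can fail. See Example 4.2.
- If (3.5) is demanded of every $\sigma\in\mathcal S_0$, then no signal in $\mathcal S_0$ can switch infinitely often. Proposition 5.1 shows that this degenerate case also falls under (ii).

## 4. Examples

In both examples the state and input are scalar, $\mathcal P=\{1,2\}$, $\gamma(r)=r$, and all offsets equal $1$.

**Example 4.1** (a comparison constant below one). Let $\mathcal P_U=\mathcal P$ and $E(\mathcal P)=\{(1,2)\}$, and take

$$f_1(\xi,\eta)=f_2(\xi,\eta)=\xi/2,\qquad V_1(\xi)=\xi^2,\qquad V_2(\xi)=\xi^2/e.$$

Then $\lambda_1=\lambda_2=-1$ and $\mu_{12}=1/e$. With $\rho^{\mathrm U}_1(r,s)=\rho^{\mathrm U}_2(r,s)=s$ and $\rho_{12}(r,s)=3s$, condition (3.1) holds for $c_1=0$ and $\rho(r,s)=s$.

Every signal switches at most once. Hence every signal lies in $\mathcal S_0$ and satisfies $\Sigma_\sigma\le2$ and $\Sigma_\sigma(t)\to0$. Yet $x(t)=e^{t/2}x_0$, so the system is not ISS for any signal.

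**Example 4.2** (a limit that is not uniform). Permit both switches, and take

$$f_p(\xi,\eta)=\frac{\xi}{2}\Bigl((-1)^p+\frac{\eta}{1+\xi^2}\Bigr),\qquad V_1(\xi)=V_2(\xi)=\xi^2.$$

Then $\mathcal P_S=\{1\}$, $\lambda_1=1$, $\lambda_2=-1$ and $\mu_{12}=\mu_{21}=1$. Put $\theta(r,s):=\min\{s,(r+s)/2\}$, and choose

$$\rho^{\mathrm S}_1=s-\frac\theta2,\qquad\rho^{\mathrm U}_2=\frac\theta2,\qquad\rho_{12}=\rho_{21}=s,\qquad\rho=\frac{s}{2(1+r)}.$$

The left side of (3.1) is $-\frac12\max\{0,s-r\}$. Since $s\le(1+r)(1+\max\{0,s-r\})$, condition (3.1) holds with $c_1=\frac12$.

For an integer $\ell\ge1$, let $\sigma_\ell=2$ on the intervals $[2i,2i+1[$ with $i=\ell,\dots,2\ell-1$, and let $\sigma_\ell=1$ elsewhere. The interval $]r,r+s]\cap[2\ell,4\ell]$ has length at most $\theta(r,s)$, so $\mathrm T^{\mathrm U}_2(r,r+s)\le1+\theta(r,s)/2$. This gives (2.7) and (2.6), and (2.8) is clear. Thus $\sigma_\ell\in\mathcal S_0$. Since $\sigma_\ell$ switches finitely often, $\Sigma_{\sigma_\ell}(t)\to0$, so (3.5) holds for every $\ell$.

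Now let $x_0=1$, $v\equiv2$ and $y=x^2$. Under $\sigma_\ell$,

$$\frac{d}{dt}\ln y=(-1)^{\sigma_\ell}+\frac{2}{1+y}.$$

Hence $y=1$ on $[0,2\ell]$, and $\ln y(4\ell)=\int_{2\ell}^{4\ell}2(1+y)^{-1}\,dt$. Uniform ISS would give a bound $y\le B$ independent of $\ell$. It would follow that $\ln B\ge4\ell/(1+B)$ for all $\ell$, which is impossible.

## 5. Discussion

We first deal with the last reading in Remark 3.3. The following proposition plays no part in the proof of Theorem 3.1.

**Proposition 5.1.** *Under the hypotheses of Theorem 3.1, suppose that $\Sigma_\sigma(t)$ has a finite limit as $t\to+\infty$ for every $\sigma\in\mathcal S_0$. Then $\Sigma_\sigma(t)$ is bounded uniformly in $t\ge0$ and $\sigma\in\mathcal S_0$. Consequently, (2.1) is uniformly ISS over $\mathcal S_0$.*

**Remark 5.2.** The uniform bound in Theorem 3.1(ii) holds in the average dwell time applications of [4, §5]. There $\rho(r,s)=\varepsilon s$ with $\varepsilon>0$, and $\mathrm N_\sigma(s,t)\le\mathrm N_0+(t-s)/\tau_a$. Grouping the switches by the integer part of $t-\tau_i$ gives

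$$\Sigma_\sigma(t)\le1+\frac{\mathrm N_0+1/\tau_a}{1-e^{-\varepsilon}}.$$

**Remark 5.3.** The proof in [4] has three stages.

1. It solves (2.4) on each holding interval and iterates. The result is a series with factors $(1-e^{-\lambda_pS})/\lambda_p$, where $S$ is a holding time.
2. It splits the series according to the sign of $\lambda_p$, estimating ISS intervals at their right endpoints and non-ISS intervals at their left endpoints.
3. It applies the hypotheses separately to the two resulting series and to the coefficient of the initial condition.

An integrating factor alone shortens the first stage. It leaves an integral over $[0,t]$, which must still be converted into a sum, because the summability condition involves only the switching instants.

Subtracting the equilibrium value removes the first two stages. The holding intervals contribute no input term, and each switch contributes one term of $\Sigma_\sigma$. The third stage becomes the single inequality (7.1). In effect, the subtraction sums the series of [4] by parts without ever forming it.

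**Remark 5.4.** The ingredients are classical. Exponentially weighted multiple Lyapunov functions are standard in average dwell time arguments [2, 5, 7, 9], and the exponent $a$ used below is the one estimated in [4]. Translating an affine equation to its equilibrium is elementary, and mode-dependent centres occur in work on switched systems with several equilibria [1, 8]. The input is also eliminated in [6, Theorem 3.1], by a different argument based on level crossings. What we add is the translation of the values $V_p(x)$ by input-dependent constants, which are negative for the non-ISS systems. This produces the sum (3.2) directly.

## 6. Concluding remarks

For $\mu_{mn}\ge1$, the ISS criterion of [4] follows from one function that does not increase between switches and has controlled jumps. The decaying term of the resulting estimate is common to all signals in $\mathcal S_0$. The gain depends on the signal only through $\Sigma_\sigma$, so a common bound on that sum gives uniform ISS.

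## 7. Proofs

**Proof of Theorem 3.1.** Let $c$ and $K$ be as in (3.4). Fix $\sigma\in\mathcal S_0$, a solution $x$ with input $v$, and a time $t$ at which $x$ exists. For $0\le s\le t$ put

$$a(s):=-\sum_j|\lambda_j|\mathrm T^{\mathrm S}_j(s,t)+\sum_k|\lambda_k|\mathrm T^{\mathrm U}_k(s,t)+\sum_{(m,n)}(\ln\mu_{mn})\mathrm N_{mn}(s,t).$$

Since $\ln\mu_{mn}\ge0$, the bounds (2.6)–(2.8) and (3.1) give

$$a(s)\le c-\rho(s,t-s). \tag{7.1}$$

Let $g:=\gamma(\|v\|_{[0,t]})$, and define

$$W(s):=e^{a(s)}\Bigl(V_{\sigma(s)}(x(s))-\frac{g}{\lambda_{\sigma(s)}}\Bigr).$$

This function is right-continuous, and it is absolutely continuous between switches. While system $p$ is active we have $\dot a=\lambda_p$, so by (2.4), almost everywhere,

$$\dot W=e^{a}\Bigl(\frac{d}{ds}V_p(x)+\lambda_pV_p(x)-g\Bigr)\le0.$$

At a switch $\tau_i$ from $m$ to $n$ we have $e^{a(\tau_i^-)}=\mu_{mn}e^{a(\tau_i)}$, so by (2.5),

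$$W(\tau_i)-W(\tau_i^-)=e^{a(\tau_i)}\Bigl((V_n-\mu_{mn}V_m)(x(\tau_i))+\frac{\mu_{mn}\,g}{\lambda_m}-\frac{g}{\lambda_n}\Bigr)\le Kg\,e^{a(\tau_i)}.$$

Therefore $W(t)\le W(0)+Kg\sum_{i=1}^{\mathrm N_\sigma(0,t)}e^{a(\tau_i)}$. Since $a(t)=0$ and $1/|\lambda_p|\le K$, this yields

$$V_{\sigma(t)}(x(t))\le e^{a(0)}V_{\sigma(0)}(x_0)+Kg\Bigl(1+\sum_{i=0}^{\mathrm N_\sigma(0,t)}e^{a(\tau_i)}\Bigr),$$

and (3.3) follows from (2.3) and (7.1).

For any $t_0$ and $t\le t_0$, (2.8) gives

$$\Sigma_\sigma(t)\le1+\mathrm N_\sigma(0,t_0)\le M(t_0):=1+\sum_{(m,n)}\bigl(\overline{\mathrm N}_{mn}+\rho_{mn}(0,t_0)\bigr). \tag{7.2}$$

Hence (3.3) excludes escape in finite time. On the class in (ii), it gives (2.2) with

$$\alpha=\underline\alpha,\qquad\beta(r,t)=e^{c-\rho(0,t)}\,\overline\alpha(r),\qquad\chi=K\bigl(1+e^c\max\{c_2,M(t_0)\}\bigr)\gamma.$$

This proves (ii). Every signal in (i) belongs to such a class, so (i) follows. ∎

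**Proof of Proposition 5.1.** The function $\Sigma_\sigma$ jumps by $1$ at each switch. Since it converges, every $\sigma\in\mathcal S_0$ switches finitely often. If the switches of all these signals lie in one interval $[0,t_0]$, then $\Sigma_\sigma\le1+\mathrm N_\sigma(0,t_0)\le M(t_0)$ at all times, and Theorem 3.1(ii) applies. Suppose that there is no such interval. We reach a contradiction by constructing a signal in $\mathcal S_0$ with infinitely many switches.

By (7.1), no signal in $\mathcal S_0$ stays within $\mathcal P_U$ for longer than $L:=c/\min_p|\lambda_p|$. The final value of each signal therefore lies in $\mathcal P_S$. By (2.6), every index in $\mathcal P_S$ is active for an infinite time, so $\mathcal P_S$ has a single element, say $1$. Every switch after time $L$ thus belongs to an *excursion*: an interval $[u,w]$ of length at most $L$ such that the signal leaves $1$ at $u$ and first returns at $w$.

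Excursions occur arbitrarily late in $\mathcal S_0$. We can therefore choose signals $\sigma_\ell\in\mathcal S_0$ with excursions $[u_\ell,w_\ell]$, $\ell\ge1$, such that for $\ell\ge2$,

$$u_\ell>w_{\ell-1},\qquad\rho_{mn}(s,u_\ell-s)>\ell\quad\text{for all }s\in[0,w_{\ell-1}]\text{ and all }(m,n). \tag{7.3}$$

Indeed, the relatively open sets $\{s\in[0,w_{\ell-1}]:\rho_{mn}(s,u-s)>\ell\}$ increase with $u$ and cover a compact interval, so one of them is the whole interval.

Choose $\varepsilon_\ell>0$ so that

$$\sum_{h\ge1}\varepsilon_h\le\min_k\overline{\mathrm T}^{\mathrm U}_k,\qquad\sum_{h\ge\ell}\varepsilon_h\le w_\ell-u_\ell\quad\text{for all }\ell,$$

and put $J_\ell:=[u_\ell,u_\ell+\varepsilon_\ell]$. Let $\sigma$ equal $1$ outside these intervals. Within $J_\ell$, let it go once around a simple cycle from $1$ to $1$ that uses only transitions made by $\sigma_\ell$. Each such transition has $\overline{\mathrm N}_{mn}\ge1$, as one sees by applying (2.8) to $\sigma_\ell$ on intervals shrinking to the switch.

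The signal $\sigma$ satisfies (2.7) by the choice of the $\varepsilon_h$. We check (2.6) and (2.8) on an interval $]s,t]$.

- Suppose the interval meets at most one of the sets $J_h$. Call it $J_\ell$, taking $\ell=1$ if there is none. Each transition occurs at most once, so (2.8) holds. Since $J_\ell\subset[u_\ell,w_\ell]$, the signal $\sigma$ spends at least as much time at $1$ as $\sigma_\ell$ does, so (2.6) holds.
- Otherwise, let $J_\ell$ and $J_{\ell'}$ be the first and last of these sets that it meets. Then $s\le w_{\ell'-1}$ and $t\ge u_{\ell'}$, so (7.3) gives $\mathrm N_{mn}(s,t)\le\ell'<\rho_{mn}(s,t-s)$. Moreover, $]s,t]$ contains $[u_\ell+\varepsilon_\ell,w_\ell]$, whose length is at least $\sum_{h>\ell}\varepsilon_h$. Again $\sigma$ spends at least as much time at $1$ as $\sigma_\ell$ does, so (2.6) holds.

Thus $\sigma\in\mathcal S_0$, although it switches infinitely often. This is the required contradiction. ∎
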